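# THE PRICE OF STRONG CONVERGENCE IN RESOLVENT METHODS FOR SPLIT VARIATIONAL INCLUSION PROBLEMS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration of Byrne, Censor, Gibali and Reich for split variational inclusions converges weakly, and many modifications of it converge strongly. We show that, in infinite dimensions, no resolvent method gains strong convergence without losing speed on some problem. Take any deterministic or randomized method that sees the first operator only through its resolvents and converges strongly, almost surely, on all consistent split minimization problems. For any two positive null sequences $\{\alpha_n\}$ and $\{\omega_n\}$, there is such a problem on which the error of the unmodified iteration is eventually at most $\alpha_n$. On the same problem, with probability as close to one as desired, the distance from the method's output to the solution set is eventually at least $\omega_n$. If the resolvent parameters are bounded, the method's residual also fails to be $O(\omega_n/n^2)$, and the exponent 2 is optimal. The lower bound on the distance also holds for split feasibility problems with a rank-one operator, with the unmodified iteration converging faster than every power of $1/n$.

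**MSC:** 47H05, 47H09, 47J25, 65J15, 90C60

**Keywords:** Split variational inclusion problem, Strong convergence, Proximal point method, Arbitrarily slow convergence, Oracle lower bound

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, maximal monotone operators $B_i:H_i\to2^{H_i}$ and a bounded linear operator $A:H_1\to H_2$. The *split variational inclusion problem* of Moudafi [15] is to

$$\text{find } x^*\in\Omega:=\{x\in H_1: 0\in B_1(x),\ 0\in B_2(Ax)\}. \tag{1.1}$$

It is *consistent* if $\Omega\ne\emptyset$. Subdifferentials give the split minimization problem, and normal cones give the split feasibility problem. With $J_\lambda^B=(I+\lambda B)^{-1}$, the basic iteration is that of Byrne et al. [8]:

$$x_{n+1}=Tx_n,\qquad T:=J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big), \tag{1.2}$$

where $\lambda>0$ and $0<\gamma<2/\|A\|^2$. On a consistent problem it converges weakly to a point $\bar x\in\Omega$. It contains the proximal point method and the method of alternating projections, so the examples of Güler [10] and Hundal [14] show that norm convergence can fail. Bauschke and Tung [4, 5] recently showed that it can fail for the Cesàro means too.

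Strong convergence can be forced by anchoring [12] or by projecting onto outer approximations [2, 20]. Phairatchatniyom et al. [19] combined anchoring with inertia:

$$\begin{cases}w_n=(1-\beta_n)\big[z_n+\theta_n(z_n-z_{n-1})\big],\\ z_{n+1}=J_\lambda^{B_1}\big(w_n-\gamma_nA^*(I-J_\lambda^{B_2})Aw_n\big).\end{cases} \tag{1.3}$$

Here $\beta_n\in(0,1)$, $\beta_n\to0$, $\sum\beta_n=\infty$, $\theta_n\|z_n-z_{n-1}\|=o(\beta_n)$, and $\gamma_n$ stays in a compact subinterval of $(0,1/\|A\|^2)$. They proved that $z_n\to P_\Omega(0)$. They also ran the scheme with and without the factor $1-\beta_n$, on a problem whose solution is the origin, and found it faster with the factor. A similar observation is reported in [7].

These comparisons suggest that strong convergence might be free of charge. Since (1.2) does converge in norm, and quickly, on many problems, we ask:

(1) Is there a strongly convergent method that converges linearly on every problem on which (1.2) does?

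(2) If not, can some weaker rate be guaranteed on the problems on which (1.2) is extremely fast?

We answer both questions in the negative for all methods that access $B_1$ only through resolvents, in an infinite-dimensional space (Theorem 3.1). A method may use inertia, adaptive anchors, restarts, unlimited memory and randomness, and it may run (1.2) alongside. The unfavourable problem depends on the method, and the bounds are asymptotic.

To our knowledge this comparison has not been studied. In the classical results on arbitrarily slow convergence [3] and in oracle lower bounds [11, 16, 18], the hard problem is also hard for the unmodified iteration. Neumann [17] studies the computability of rates of individual iterations. Adaptive Halpern methods with strong convergence are given in [13], and variants with linear rates for contractions in [21]. Our problems, by contrast, are easy for (1.2), and the lower bound comes from the method's obligation to converge on *other* problems. The theorem also implies that no nonnegative triangular regular averaging scheme always restores norm convergence. This extends, non-explicitly, the conclusions of [4, 5, 10, 14].

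The proof borrows three ideas: slow rotation into new coordinates [10, 14], maxima of affine functions that are revealed one at a time [11, 16], and diagonalization against a procedure that converges in the limit [9]. We combine them with an auxiliary scalar variable whose optimal value is approached very quickly but never queried exactly. This lets us cut the solution set without the method noticing for as long as we wish.

Section 2 fixes the setting, and Section 3 proves the main theorem. Section 4 applies it to split feasibility and split minimization. Section 5 shows that its main restrictions are necessary.

## 2. Preliminaries

Let $E=\ell^2$, with standard basis $\{e_i\}$. Let $E_m$ be the span of $e_1,\dots,e_m$, and $\Pi_m$ the orthogonal projection onto it. We write $d(x,D)$ for the distance from $x$ to $D$. In Sections 2–4 we fix $\lambda>0$, $\gamma\in(0,2)$ and

$$H_1=E\times\mathbb R\times\mathbb R,\quad H_2=\mathbb R,\quad A(v,\zeta,t)=t,\quad B_2=\partial i_{\{0\}},\quad x_1=(e_1,0,0),$$

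where $i_C$ is the indicator function of $C$. Thus
$$T(v,\zeta,t)=J_\lambda^{B_1}(v,\zeta,(1-\gamma)t).$$
The iterates of (1.2) are always denoted by $x_n=(v_n,\zeta_n,t_n)$. We regard $E$ as a subspace of $H_1$, and functions of some of the variables as functions on $H_1$.

**Definition 2.1.** A function is *admissible* if it is convex and nonnegative, has a zero, and is bounded above by a multiple of $1+\|\cdot\|$. Such a function is Lipschitz. An admissible function $\Phi(v,\zeta)$ defines two problems:

(1) a split minimization problem, with $B_1=\partial\Phi$;

(2) a split feasibility problem, with $B_1=\partial i_C$ and $C=\{(v,\zeta,t):\Phi(v,\zeta)\le t\}$.

These problems form the classes $\mathcal M$ and $\mathcal F$, respectively. In both, $\Omega=\{(v,\zeta,0):\Phi(v,\zeta)=0\}\neq\emptyset$.

**Definition 2.2.** A *method* draws a random seed. At step $n$ it chooses a *query* $q_n\in H_1$ and a parameter $\lambda_n>0$, receives the *answer* $p_n=J_{\lambda_n}^{B_1}q_n$, and returns an *output* $y_n\in H_1$. All its choices are measurable functions of the seed and the answers received so far.

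A method is *strongly convergent* on a class if, for each problem in the class, $y_n$ converges in norm almost surely. We denote the limit by $y_\infty$. The method has *bounded parameters* if $\lambda_n\le\Lambda$ for a fixed integer $\Lambda$.

Iteration (1.2) is a deterministic method, with answers $x_2,x_3,\dots$.

**Lemma 2.3.** *Consider a problem in $\mathcal M$ or $\mathcal F$, and put $D_n=d(x_n,\Omega)$.*

*(1) $D_{n+1}^2\le D_n^2-\gamma(2-\gamma)t_n^2$ and $\|x_n-\bar x\|\le2D_n$.*

*(2) If $\Omega$ contains a ray with direction $u$, then $\langle x_n,u\rangle$ is nondecreasing. In particular, $\langle x_n,e_i\rangle$ is constant if $\Phi$ does not depend on the $i$-th coordinate of $v$.*

*(3) In the class $\mathcal M$ we have $\lambda\Phi(x_{n+1})\le D_nD_{n+1}$ and, for every $y\in H_1$,*
$$\Phi(y)\le\big(\operatorname{Lip}\Phi+\lambda^{-1}d(y,\Omega)\big)\|y-Ty\|. \tag{2.1}$$

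*Proof.* For $z\in\Omega$ and $x=(v,\zeta,t)$, nonexpansiveness of the resolvent gives
$$\|Tx-z\|^2\le\|x-z\|^2-\gamma(2-\gamma)t^2. \tag{2.2}$$
Hence also $\|\bar x-z\|\le\|x_n-z\|$, and taking $z=P_\Omega x_n$ proves (1). For (2), put $z=z_0+su$ in (2.2), expand, divide by $s$ and let $s\to\infty$. The particular case follows with $u=\pm e_i$.

For (3), let $y=(v,\zeta,t)$ and $q=(v,\zeta,(1-\gamma)t)$. The vector $q-Ty\in\lambda\partial\Phi(Ty)$ has last coordinate zero, so $\|q-Ty\|\le\|y-Ty\|$. The subgradient inequality yields
$$\lambda\Phi(Ty)\le\|y-Ty\|\,d(Ty,\Omega),$$
and (2.1) follows. Finally, $t_n=0$ in this class, so $\|x_n-x_{n+1}\|\le D_n$ by firm nonexpansiveness. ∎

**Lemma 2.4.** *In either class, let $p$ be the answer to a query for $\Phi$. The same query and parameter give the answer $p$ for an admissible $\Phi'$ if*

*(1) $\Phi'=\Phi$ near $p$, or*

*(2) $\Phi'\ge\Phi$ and $\Phi'(p)=\Phi(p)$.*

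*Proof.* The answer is the unique minimizer of $\lambda_n\Phi+\frac12\|\cdot-q_n\|^2$, or of $\|\cdot-q_n\|^2$ over $C$. In case (1), $p$ is a local minimizer of the new convex problem, hence a global one. In case (2), the objective increases or the feasible set shrinks, while $p$ stays feasible with the same value. ∎

**Definition 2.5.** Let $f,f'$ be admissible functions on $E$, and let $\delta>0$. We call $f'$ a *$\delta$-refinement* of $f$ if
$$f\le f'\le\max\{f,\ \delta(1+\|\cdot\|)\}.$$
The zero set of $f$ is denoted by $Z(f)$.

A $\delta$-refinement of a $\delta$-refinement of $f$ is again a $\delta$-refinement of $f$.

**Lemma 2.6.** *Let $\{\delta_j\}$ be nonincreasing, and let $f_{j+1}$ be a $\delta_j$-refinement of $f_j$ for every $j$. If each $f_j$ has a zero in the closed unit ball, then $\sup_if_i$ is a $\delta_j$-refinement of $f_j$ for every $j$.*

*Proof.* Convexity and the required inequalities pass to the supremum. The sets $Z(f_j)$ are nested, closed and convex, so they have a common point by weak compactness of the ball. ∎

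We also need a countable supply of functions. A vector is *rational* if it is finitely supported and has rational coordinates. Let $\mathcal D$ consist of all finite intersections of sets of the following forms:

- $\{v:\langle v,u\rangle+b\le0\}$, with $u$ and $b$ rational;
- $\{v:\langle v-a,e_m\rangle\ge\sin\varphi\,\|\Pi_mv-a\|\}$, with $a\in E_m$ rational and $\varphi\in[0,\pi/2]\cap\pi\mathbb Q$.

**Definition 2.7.** An admissible function on $E$ is *elementary* if it is the maximum of $0$ and finitely many functions of the form $\langle\cdot,u\rangle+b$ or $c\,d(\cdot,D)$. Here $u$, $b$ and $c>0$ are rational, and $\emptyset\ne D\in\mathcal D$.

There are countably many elementary functions. Each depends on finitely many coordinates and has its zero set in $\mathcal D$.

## 3. Main Results

**Theorem 3.1.** *Fix one of the classes $\mathcal M$, $\mathcal F$, and a method that is strongly convergent on it. Let $\{\alpha_n\}$ and $\{\omega_n\}$ be positive sequences tending to zero, and let $\eta\in(0,1)$. Then the class contains a problem with the following properties.*

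*(1) The iterates of (1.2) lie in a finite-dimensional subspace and converge in norm to $\bar x\in\Omega$. In the class $\mathcal M$,*
$$\|x_n-\bar x\|\le\alpha_n\quad\text{for all large }n.$$
*In the class $\mathcal F$, $\|x_n-\bar x\|=O(n^{-k})$ for every $k$.*

*(2) With probability at least $1-\eta$,*
$$d(y_n,\Omega)\ge\omega_n\quad\text{for all large }n. \tag{3.1}$$

*(3) If the class is $\mathcal M$ and the method has bounded parameters, then with probability at least $1-\eta$ we have both (3.1) and*
$$\limsup_{n\to\infty}\frac{n^2\|y_n-Ty_n\|}{\omega_n}=\infty. \tag{3.2}$$

**Remark 3.2.** The plan is to construct a sequence of problems on which (1.2) is fast and its limit points in ever new coordinate directions. In each of them, solutions with a small component in the current direction can be approached only slowly. For a long time the method cannot distinguish these problems from one limiting problem. Since it converges strongly there, it cannot keep following the limits of (1.2), and so it is left with the slow solutions.

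The data of the theorem are fixed for the rest of this section. Put
$$r_j=\tfrac12\min_{i\le2j}\alpha_i,\qquad b_j=\frac1j+\frac{5r_j}{\lambda},\qquad \ell_j=\min\{3^{-j},\,r_{j+1}/4\}\qquad(j\ge1).$$
These sequences are positive and nonincreasing, and tend to zero. We first construct the part of $\Phi$ that depends on $\zeta$.

**Lemma 3.3.** *There is an admissible $h:\mathbb R\to[0,\infty)$, with a unique zero $\zeta^*$, such that the following hold for*
$$\Phi_f(v,\zeta):=\max\{f(v),h(\zeta)\}.$$

*(1) If $|\zeta-\zeta^*|\ge2\ell_j$, then $h(\zeta)\ge b_j|\zeta-\zeta^*|/2$.*

*(2) For every elementary $f$, almost surely every answer $p$ received by the method on $\Phi_f$ satisfies $\Phi_f(p)>0$.*

*(3) For every elementary $f$, $N\in\mathbb N$ and $\varepsilon>0$, there are $\delta>0$ and an event of probability at least $1-\varepsilon$ on which the first $N$ answers for $\Phi_{f'}$ and $\Phi_f$ coincide for all $\delta$-refinements $f'$ of $f$.*

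*Statements (2) and (3) also hold, deterministically, for iteration (1.2).*

*Proof.* Choose nondegenerate compact intervals $I_\sigma$, indexed by finite binary words, so that $I_{\sigma0}$ and $I_{\sigma1}$ are disjoint and lie in the interior of $I_\sigma$. Require $I_\sigma$ to have length at most $\ell_j$ when $\sigma$ has length $j\ge1$. For an infinite word $s$, let $s|j$ be its prefix of length $j$, and let $\zeta_s$ be the common point of the intervals $I_{s|j}$. The points $\zeta_s$ are distinct. Define
$$h_{s|j}=\max_{1\le i\le j}b_i\,d(\cdot,I_{s|i}),\qquad h_s=\sup_jh_{s|j}.$$
Then
$$h_{s|j}\le h_s\le\max\{h_{s|j},\ b_j|\cdot-\zeta_s|\}. \tag{3.3}$$
Each $h_{s|j}$ vanishes near $\zeta_s$, so
$$h_s(\zeta_s+u)=o(|u|)\quad\text{as }u\to0. \tag{3.4}$$
Also $h_s(\zeta)\ge b_j(|\zeta-\zeta_s|-\ell_j)$. Hence every $h_s$ satisfies (1), with unique zero $\zeta_s$.

Run the method and iteration (1.2) on every function $\max\{f,h_\sigma\}$, with $f$ elementary and $\sigma$ a nonempty finite word. The $\zeta$-coordinates of all the queries form a countable family of real random variables. Their laws have only countably many atoms altogether. Choose $s$ so that $\zeta_s$ is not such an atom, and set $h=h_s$, $\zeta^*=\zeta_s$. Almost surely none of these queries has $\zeta$-coordinate $\zeta^*$.

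On this event we prove (2) by induction. Suppose $\Phi_f(p_i)>0$ for all $i<n$. For large $j$, we have $\Phi_f>b_j|\zeta-\zeta^*|$ near each of these points, and there $\Phi_f=\max\{f,h_{s|j}\}$ by (3.3). By Lemma 2.4(1), the runs on these two functions have the same first $n-1$ answers, and hence the same query $q_n$. So the $\zeta$-coordinate of $q_n$ is not $\zeta^*$.

Suppose that $\Phi_f(p_n)=0$. Then $p_n=(v,\zeta^*,t)$ with $f(v)=0$. In the minimization defining $p_n$, compare it with $(v,\zeta^*+u,t)$ in the class $\mathcal M$, and with $(v,\zeta^*+u,t+h(\zeta^*+u))\in C$ in the class $\mathcal F$. Letting $u\to0$ from both sides and using (3.4), we find that the $\zeta$-coordinate of $q_n$ is $\zeta^*$. This contradiction proves (2).

By (2), the event
$$\{\Phi_f(p_n)\ge\delta(1+\|p_n\|)\text{ for all }n\le N\}$$
has probability tending to one as $\delta\to0$. On it, every $\delta$-refinement $f'$ satisfies $\Phi_{f'}(p_n)=\Phi_f(p_n)$ for $n\le N$. Lemma 2.4(2) now gives (3). The same arguments apply to (1.2). ∎

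We write $x_n(f)$, $y_n(f)$ and $\Omega(f)$ for the objects associated with $\Phi_f$. If $f=f\circ\Pi_m$ with $m\geq1$, then $v_n(f)\in E_m$ by Lemma 2.3(2). For elementary $f$, the sequence $x_n(f)$ therefore lies in a finite-dimensional subspace and converges in norm. Let $\bar v(f)\in Z(f)$ be the limit of $v_n(f)$.

**Lemma 3.4.** *If $f$ is elementary and $f\ge c\,d(\cdot,Z(f))$ for some $c>0$, then $x_n(f)$ satisfies conclusion (1) of Theorem 3.1.*

*Proof.* Let $d_n$ be the distance from $(v_n,\zeta_n)$ to $Z(f)\times\{\zeta^*\}$. Then $D_n^2=d_n^2+t_n^2\to0$. Fix $j_0$ with $b_{j_0}\le2c$. One of $d(v_n,Z(f))$ and $|\zeta_n-\zeta^*|$ is at least $d_n/2$. By Lemma 3.3(1),
$$j\ge j_0,\quad d_n\ge4\ell_j\quad\Longrightarrow\quad\Phi_f(x_n)\ge b_jd_n/4. \tag{3.5}$$

**Case 1: the class $\mathcal M$.** Here $D_n=d_n$. Suppose $j\ge j_0$, $D_n\le r_j$ and $D_{n+1}>r_{j+1}$. Then (3.5) and Lemma 2.3(3) give $\lambda b_j/4\le r_j$, contrary to the definition of $b_j$. Thus $D_n\le r_j$ implies $D_{n+1}\le r_{j+1}$. Choose $n_0$ with $D_{n_0}\le r_{j_0}$. For $n\ge2n_0$ we obtain
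$$\|x_n-\bar x\|\le2r_{j_0+n-n_0}\le\alpha_n.$$

**Case 2: the class $\mathcal F$.** Here $t_n\ge\Phi_f(x_n)>0$ for $n\ge2$. Fix $\nu\in(0,1)$. When $d_n>0$, apply (3.5) with $j=\lceil\log_3(4/d_n)\rceil$. Since $b_j\ge1/j$, this gives $t_n\ge d_n^{1+\nu}$ for large $n$. As $t_n\to0$, it follows that $t_n\ge(D_n/2)^{1+\nu}$ for large $n$. By Lemma 2.3(1), there is $c'>0$ such that eventually
$$D_{n+1}^2\le D_n^2(1-c'D_n^{2\nu}),\qquad\text{hence}\qquad D_{n+1}^{-2\nu}\ge D_n^{-2\nu}+c'\nu.$$
Thus $\|x_n-\bar x\|=O(n^{-1/(2\nu)})$, and $\nu$ was arbitrary. ∎

Call $(f,a)$ a *conic pair* if $f$ is elementary, $a\in Z(f)$ is rational, $Z(f)-a$ is a cone, and
$$\|a\|<1,\qquad\|\bar v(f)-a\|>\tfrac12.$$
For example, $(0,0)$ is a conic pair, because $\bar v(0)=e_1$. A conic pair *points along* a basis vector $e$ if $\langle a,e\rangle=0$ and $\langle\bar v(f),e\rangle>\frac12$.

**Lemma 3.5.** *Let $(f,a)$ be a conic pair and $\delta>0$. For every sufficiently large $m$ there is a $\delta$-refinement $f'$ of $f$ such that $(f',a)$ is a conic pair pointing along $e_m$, and $f'\ge c\,d(\cdot,Z(f'))$ for some $c>0$.*

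*Proof.* Take $m\ge2$ with $f=f\circ\Pi_{m-1}$ and $a\in E_{m-1}$. Choose $K\ge3$ so large that
$$\|\bar v(f)-a\|\cos^K(\pi/K)>\tfrac12,$$
and put $\varphi=\pi/(2K)$. Define decreasing sets
$$Z_i=Z(f)\cap\{v:\langle v-a,e_m\rangle\ge\sin(i\varphi)\|\Pi_mv-a\|\},\qquad1\le i\le K.$$
Let $f_0=f$ and $f_i=\max\{f_{i-1},c_i\,d(\cdot,Z_i)\}$, with rational $c_i\in(0,\delta]$ to be chosen. Then $f_i$ is elementary, depends only on the first $m$ coordinates, and has zero set $Z_i$. Since $a\in Z_i$, it is a $c_i$-refinement of $f_{i-1}$. Put $w_i=\bar v(f_i)-a\in E_m$.

Suppose $f_{i-1}$ has been chosen and $w_{i-1}\ne0$. The angle between $w_{i-1}$ and $e_m$ is at most $\pi/2-(i-1)\varphi$; for $i=1$ this holds because $w_0\perp e_m$. Hence there is a unit vector $u$, a nonnegative combination of $w_{i-1}$ and $e_m$, at angle at most $\varphi$ from $w_{i-1}$ and at most $\pi/2-i\varphi$ from $e_m$. The convex cone $Z(f)-a$ contains $w_{i-1}$ and $e_m$. Therefore $a+[0,\infty)u\subset Z_i$.

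Since $\langle w_{i-1},u\rangle\ge\|w_{i-1}\|\cos\varphi$, there is $N$ with
$$\langle v_N(f_{i-1})-a,u\rangle>\|w_{i-1}\|\cos2\varphi.$$
By Lemma 3.3(3) for (1.2), we can choose $c_i$ so small that $x_N(f_i)=x_N(f_{i-1})$. Lemma 2.3(2) then gives
$$\|w_i\|\ge\langle w_i,u\rangle>\|w_{i-1}\|\cos2\varphi.$$

After $K$ steps, $\|w_K\|>\frac12$. By the definition of $Z_K$, the vector $w_K$ is a positive multiple of $e_m$. Take $f'=f_K$ and $c=c_K$. ∎

Next we add constraints that obstruct the method without affecting (1.2). By the *bounded case* we mean the situation of Theorem 3.1(3).

**Lemma 3.6.** *Let $(f,a)$ be a conic pair pointing along $e$. Let $\delta,\varepsilon>0$ and $N\in\mathbb N$, and let $\rho\in(0,1-\|a\|)$ be rational. There are a conic pair $(f',a')$ pointing along $e$ and an integer $n^*\ge N$ such that:*

*(1) $f'$ is a $\delta$-refinement of $f$, $\|a'-a\|\le\rho$, and $\Phi_{f'}=\Phi_f$ at $x_n(f)$ for every $n\ge2$.*

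*Moreover, on an event of probability at least $1-\varepsilon$, the outputs $y_n=y_n(f')$ satisfy:*

*(2) if $n\le N$ and $\langle y_n,e\rangle\le\frac18$, then $d(y_n,\Omega(f'))\ge\rho/12$;*

*(3) in the bounded case, if $\langle y_{n^*},e\rangle\le\frac18$, then $\Phi_{f'}(y_{n^*})\ge N\omega_{n^*}/(n^*)^2$.*

*Proof.* Outside the bounded case, put $\Lambda=1$. For a large perfect square $M>N$, set
$$\kappa=\frac{\rho}{\sqrt M},\qquad\tau=\frac{\kappa}{4M},\qquad\mu=\frac{\tau}{8\Lambda},\qquad n^*=M-1.$$
Fix $m$ with $f=f\circ\Pi_m$ and $a,e\in E_m$. For distinct basis vectors $u_1,\dots,u_M\perp E_m$, to be chosen below, define
$$g_k(v)=\kappa(1-2\langle v,e\rangle)-k\tau-\langle v,u_k\rangle,\qquad f_k=\max\{f,\mu g_1,\dots,\mu g_k\}.$$
Let $f_0=f$, $f'=f_M$ and $a'=a+\sum_{k=1}^M(\kappa-k\tau)u_k$.

**Step 1: proof of (1).** We have $\|a'-a\|\le\kappa\sqrt M=\rho$, and $g_k(a')=0$ for every $k$. Since $Z(f)-a'=Z(f)-a$, the set $Z(f')-a'$ is a cone containing $0$. Also $g_k\le3(1+\|\cdot\|)$, so $f'$ is an elementary $3\mu$-refinement of $f$.

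Since $v_n(f)\in E_m$,
$$\mu g_k(v_n(f))\le\mu\kappa\big(1-2\langle v_n(f),e\rangle\big).$$
The right side is negative outside a finite set of indices $n$ that does not depend on $M$. For $n\ge2$ in that set, $\Phi_f(x_n(f))>0$ by Lemma 3.3(2). As $\mu\to0$ when $M\to\infty$, statement (1) holds for all large $M$, whatever the $u_k$ are.

Lemma 2.4(2) now gives $x_n(f')=x_n(f)$ for all $n$. Since $a'-a\perp E_m$, the pair $(f',a')$ is conic and points along $e$.

**Step 2: choice of $M$ and the $u_k$.** By Lemma 3.3(3), for large $M$ there is an event of probability at least $1-\varepsilon/2$ on which
$$y_n(f')=y_n(f)\qquad(n\le N), \tag{3.6}$$
whatever the $u_k$ are. Fix such an $M$, large enough for Step 1 and for
$$\frac{\rho^2}{128\Lambda M^2}\ge\frac{N\omega_{M-1}}{(M-1)^2}. \tag{3.7}$$

Choose the $u_k$ successively. The coordinates of a random vector of $\ell^2$ tend to zero in probability. So we can choose $u_k$ such that, with probability at least $1-\varepsilon/(2M)$,
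$$|\langle z,u_k\rangle|\le\tau/8 \tag{3.8}$$
for every $z$ among the first $M$ queries and outputs of the runs on $f_0,\dots,f_{k-1}$. We work on the event where (3.6) and all the inequalities (3.8) hold. Its probability is at least $1-\varepsilon$.

**Step 3: proof of (2).** Put $w=M^{-1/2}\sum_ku_k+2\rho e$, so that $\|w\|<3$. For $z\in\Omega(f')$, sum the inequalities $g_k(z)\le0$ and use $k\tau\le\kappa/4$. This gives $\langle z,w\rangle\ge3\rho/4$. If $n\le N$ and $\langle y_n,e\rangle\le\frac18$, then (3.6) and (3.8) give
$$\langle y_n,w\rangle\le\sqrt M\,\tau/8+\rho/4\le\rho/2.$$
Hence $\|y_n-z\|\ge\rho/12$.

**Step 4: proof of (3).** We claim that, for $0\le k\le M$, the runs on $f_k,\dots,f_M$ have the same first $k$ answers. This is trivial for $k=0$.

Assume the claim for $k-1$. The runs on $f_{k-1},\dots,f_M$ then share $q_k$ and $\lambda_k$, and $|\langle q_k,u_i\rangle|\le\tau/8$ for $i\ge k$ by (3.8). Let $p$ be the answer for $f_k$. The function $\Phi_{f_k}$ is $\mu$-Lipschitz along each $u_i$, and $q_k-p\in\lambda_k\partial\Phi_{f_k}(p)$. Therefore
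$$|\langle p,u_i\rangle|\le\tau/8+\Lambda\mu=\tau/4\qquad(i\ge k).$$
For $i>k$ it follows that $g_i(p)-g_k(p)\le-\tau+\tau/2<0$. Thus $\Phi_{f_i}(p)=\Phi_{f_k}(p)$ for $i\ge k$, and Lemma 2.4(2) proves the claim.

In particular, $y:=y_{M-1}(f')$ equals $y_{M-1}(f_{M-1})$, so $|\langle y,u_M\rangle|\le\tau/8$. If $\langle y,e\rangle\le\frac18$, then
$$\Phi_{f'}(y)\ge\mu g_M(y)\ge\mu\Big(\frac{3\kappa}4-\frac\kappa4-\frac\tau8\Big)\ge\frac{\mu\kappa}4=\frac{\rho^2}{128\Lambda M^2}.$$
Now apply (3.7). ∎

**Lemma 3.7.** *Let $(f,a)$ be a conic pair pointing along $e$, and let $\delta>0$. There is a $\delta$-refinement $g$ of $f$ with the following properties.*

*(1) $x_n(g)=x_n(f)$ for all $n$.*

*(2) Almost surely on the event $\{\langle y_\infty(g),e\rangle<\frac18\}$, the run on $g$ satisfies (3.1), and also (3.2) in the bounded case.*

*(3) For every $\varepsilon>0$ there are a conic pair $(\hat f,\hat a)$, a number $\hat\delta\in(0,\delta]$ and an integer $\hat n\ge1/\varepsilon$ such that $\hat f$ is a $\delta$-refinement of $f$, and every $\hat\delta$-refinement $f'$ of $\hat f$ satisfies*
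$$\mathbb P\big(\|y_{\hat n}(f')-y_\infty(g)\|>\varepsilon\big)\le\varepsilon.$$

*Proof.* Choose rationals $\rho_j>0$ with $\sum_j\rho_j<1-\|a\|$. Choose positive integers $N_1<N_2<\cdots$ such that $\omega_n\le\rho_j/12$ for $n\ge N_j$. Start with $(f^0,a^0)=(f,a)$ and $\delta_0=\delta$.

At step $j\ge1$, apply Lemma 3.6 to $(f^{j-1},a^{j-1})$ with
$$(\delta,\varepsilon,N,\rho)=(\delta_{j-1},2^{-j},N_{j+1},\rho_j).$$
This gives a pair $(f^j,a^j)$, an integer $n_j\ge N_{j+1}$ and an event $U_j$. By Lemma 3.3(3), choose $\delta_j\in(0,\delta_{j-1}]$ and an event $V_j$, of probability at least $1-2^{-j}$, on which all $\delta_j$-refinements of $f^j$ give the same first $n_j$ outputs as $f^j$.

Put $g=\sup_jf^j$. By Lemma 2.6, it is a $\delta_j$-refinement of $f^j$ for every $j$. Also $\Phi_g=\Phi_f$ at $x_n(f)$ for $n\ge2$, so Lemma 2.4(2) gives (1).

By the Borel–Cantelli lemma, almost surely $U_j\cap V_j$ occurs for all large $j$. Suppose also that $\langle y_\infty(g),e\rangle<\frac18$. For large $j$ and $N_j\le n\le N_{j+1}$, the inclusion $\Omega(g)\subset\Omega(f^j)$ gives
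$$d(y_n(g),\Omega(g))\ge d(y_n(f^j),\Omega(f^j))\ge\rho_j/12\ge\omega_n.$$
This is (3.1). In the bounded case we also have, for large $j$,
$$\Phi_g(y_{n_j}(g))\ge N_{j+1}\,\omega_{n_j}/n_j^2.$$
The outputs are bounded and $N_{j+1}\to\infty$, so (2.1) yields (3.2).

For (3), take $j$ so large that $n_j\ge1/\varepsilon$, $2^{-j}\le\varepsilon/2$ and
$$\mathbb P\big(\|y_{n_j}(g)-y_\infty(g)\|>\varepsilon\big)\le\varepsilon/2.$$
Set $(\hat f,\hat a,\hat\delta,\hat n)=(f^j,a^j,\delta_j,n_j)$. On $V_j$ we have $y_{\hat n}(f')=y_{\hat n}(g)$, which proves the assertion. ∎

*Proof of Theorem 3.1.* Start with the conic pair $(f_0,a_0)=(0,0)$ and $\delta_0=1$. Given $(f_{k-1},a_{k-1})$ and $\delta_{k-1}$, proceed as follows, using the tolerance $\delta_{k-1}$ throughout.

- Apply Lemma 3.5 to obtain a pair pointing along $e_{m_k}$, with $m_k\ge k$.
- Apply Lemma 3.7 to that pair to obtain a function $g_k$.
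- Apply part (3) of that lemma, with $\varepsilon=2^{-k}$, to obtain $(f_k,a_k)$, $\delta_k\le\delta_{k-1}$ and $n_k\ge2^k$.

By Lemmas 3.4 and 3.7(1), every problem $\Phi_{g_k}$ satisfies conclusion (1) of the theorem.

By Lemma 2.6, $f_\infty=\sup_kf_k$ is admissible and is a $\delta_k$-refinement of $f_k$ for every $k$. Hence
$$\mathbb P\big(\|y_{n_k}(f_\infty)-y_\infty(g_k)\|>2^{-k}\big)\le2^{-k}.$$
The method converges strongly on $\Phi_{f_\infty}$. By the Borel–Cantelli lemma, $y_\infty(g_k)\to y_\infty(f_\infty)$ in norm almost surely. Since $e_{m_k}\rightharpoonup0$,
$$\langle y_\infty(g_k),e_{m_k}\rangle\to0\quad\text{almost surely}.$$
Choose $k$ such that this inner product is less than $\frac18$ with probability at least $1-\eta$. By Lemma 3.7(2), the problem $\Phi_{g_k}$ also satisfies conclusions (2) and (3). ∎

## 4. Applications

### 4.1. Split Feasibility Problem

A problem in $\mathcal F$ asks for $x\in C$ with $Ax=0$. For $\gamma=1$, iteration (1.2) is the method of alternating projections between a hyperplane and $C$. Theorem 3.1 applies to the inertial projection scheme [19, Algorithm 2] with any admissible parameters. It also shows that averaging cannot always restore norm convergence.

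**Corollary 4.1.** *Let $c_{nk}\ge0$ for $1\le k\le n$, with $\sum_kc_{nk}=1$ and $c_{nk}\to0$ as $n\to\infty$ for each $k$. Each of the classes $\mathcal F$ and $\mathcal M$ contains a problem on which $\sum_{k\le n}c_{nk}x_k$ does not converge in norm.*

*Proof.* Otherwise these means are the outputs $y_n$ of a deterministic method that is strongly convergent on the class. The positive numbers $s_n=\sum_kc_{nk}/k$ tend to zero. Apply Theorem 3.1 with $\alpha_n=1/n$ and $\omega_n=\sqrt{s_n}$. On the resulting problem, $\|x_k-\bar x\|\le K/k$ for some $K$ and all $k$. Then $d(y_n,\Omega)\le Ks_n<\omega_n$ for large $n$, contradicting (3.1). ∎

The choice $c_{nn}=1$ recovers the failure of norm convergence found in [10, 14]. The choice $c_{nk}=1/n$ recovers the failure for Cesàro means, for which [4, 5] construct specific examples.

### 4.2. Split Minimization Problem

On $\mathcal M$, iteration (1.2) started at $x_1$ is the proximal point method for $\Phi$. Taking $\alpha_n=2^{-n}$ and $\omega_n=1/\log(n+1)$ answers the first question of the introduction.

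**Corollary 4.2.** *For every deterministic method that is strongly convergent on $\mathcal M$, there is a Lipschitz convex function on which, for all large $n$, the proximal point iterates and the method's outputs satisfy*
$$\|x_n-\bar x\|\le2^{-n},\qquad d(y_n,\Omega)\ge\frac1{\log(n+1)}.$$

This covers (1.3), the exact hybrid methods of [2, 20] and the adaptive Halpern method of [13]. It also covers every deterministic rule for switching between these methods and (1.2) that preserves strong convergence.

## 5. Sharpness

In this section we consider any consistent problem (1.1), with $0<\gamma<2/\|A\|^2$. Methods are as in Definition 2.2, with $A$ and $B_2$ known.

**Proposition 5.1.** *Fix a positive null sequence $\{\alpha_n\}$ and $N\in\mathbb N$. There is a deterministic method that always converges strongly to a solution, and satisfies $y_n=x_{n+1}$ for all large $n$ whenever*

*(1) $\{x_n\}$ is eventually constant, or*

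*(2) $\|x_n-\bar x\|\le\alpha_n$ for every $n\ge N$.*

*Proof.* Run (1.2) and output its latest iterate as long as $\|x_i-x_k\|\le\alpha_i+\alpha_k$ for all computed indices $i,k\ge N$. If this test never fails, the sequence is Cauchy and converges to $\bar x$. This happens in case (2).

After a failure, alternate between steps of (1.2) and steps of (1.3) with admissible parameters, and output the latest iterate of (1.3). These outputs converge to $P_\Omega(0)$ by [19, Theorem 3.2]. If $x_{i+1}=x_i$ is ever observed, output $x_i=\bar x$ from then on instead. This covers case (1). ∎

Thus the arbitrarily fast rate in Theorem 3.1 cannot be replaced by finite termination. Nor can the index from which it holds be fixed independently of the method.

The probability $1-\eta$ cannot in general be replaced by one either. Indeed, draw $N$ from a distribution of unbounded support. On every problem where $\|x_n-\bar x\|\le\alpha_n$ eventually, the resulting method follows (1.2) with positive probability.

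Finally, the exponent 2 in (3.2) cannot be lowered.

**Proposition 5.2.** *There is a deterministic method with bounded parameters that, on every consistent split minimization problem, converges strongly to $P_\Omega(0)$ and satisfies*
$$\|y_n-Ty_n\|=O\big((\log n)^2/n^2\big).$$

*Proof.* We use the standard combination of regularization and acceleration. Write $B_1=\partial F$. The operator $\gamma A^*(I-J_\lambda^{B_2})A$ is the 2-Lipschitz gradient of a convex function $\Psi$, a multiple of a Moreau envelope composed with $A$. By consistency, $\arg\min(\lambda F+\Psi)=\Omega$.

For $\mu\in(0,1]$, let $z_\mu$ minimize $\Theta_\mu=\lambda F+\Psi+\frac\mu2\|\cdot\|^2$. The Tikhonov path $z_\mu$ converges strongly to $P_\Omega(0)$ as $\mu\to0$ [1]. The identity $z_\mu=J_\lambda^{B_1}(z_\mu-\nabla\Psi(z_\mu)-\mu z_\mu)$ gives
$$\|z_\mu-Tz_\mu\|\le\mu\|z_\mu\|.$$

Run the accelerated proximal gradient method for strongly convex problems on $\Theta_\mu$, with step $1/3$, from $z^0=J_\lambda^{B_1}x_1$. Each step uses one evaluation of $J_{\lambda/3}^{B_1}$. By [6, Theorem 10.42], whose proof does not depend on the dimension,
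$$\Theta_\mu(z^N)-\Theta_\mu(z_\mu)\le\big(1-\sqrt{\mu/3}\big)^N\Big(\Theta_\mu(z^0)-\Theta_\mu(z_\mu)+\tfrac\mu2\|z^0-z_\mu\|^2\Big).$$
The last factor is bounded uniformly in $\mu$. With $\mu=\min\{1,\,3(6\log N/N)^2\}$, strong convexity gives $\|z^N-z_\mu\|=O(N^{-2})$. Since $T$ is nonexpansive, $\|z^N-Tz^N\|=O((\log N)^2/N^2)$.

Perform these runs for $N=2,4,8,\dots$, and output the result of the last completed run, or $x_1$ before the first is completed. ∎

## 6. Conclusion

In infinite dimensions, every resolvent method that converges strongly on all consistent split minimization problems can be made arbitrarily slow on a problem that the unmodified iteration solves arbitrarily fast. For randomized methods this holds with probability arbitrarily close to one. With bounded resolvent parameters, the residual loses linear convergence too. The loss in distance also occurs for split feasibility problems with a rank-one operator, where the unmodified iteration beats every polynomial rate.

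These statements are asymptotic, concern a given starting point, and use problems that depend on the method. They leave room for fast strongly convergent methods under additional assumptions, such as contractivity. Without such assumptions, the advantage observed for the factor $1-\beta_n$ in experiments cannot be made universal by any choice or adaptation of the parameters that preserves strong convergence.
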